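# A Short Convergence Proof for the Greedy Block Gauss-Seidel Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorem of Li and Zhang for the greedy block Gauss-Seidel (GBGS) method for linear least squares problems. The existing analysis estimates the greedy threshold from below. We show that this estimate is unnecessary: it is enough to observe that deleting the smallest terms of a weighted mean cannot decrease it. The argument also proves more. The bound previously obtained for the relaxation parameter $\theta=1$ holds for every $\theta\in[0,1]$, and for any positive threshold that selects a nonempty block.

**Key words.** greedy block Gauss-Seidel method, linear least squares problem, convergence factor, weighted mean

**AMS subject classifications.** 65F10, 65F20

## 1. Introduction

The linear least squares problem $\min_x\|b-Ax\|_2^2$ is often solved iteratively when $A$ is too large to factorize. The Gauss-Seidel method minimizes the objective in one coordinate at a time. Its block version minimizes over a set of coordinates at once, and its speed depends on how this set is chosen.

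In 2010, Leventhal and Lewis [4] proved linear convergence in expectation for a randomly chosen coordinate. In 2018, Bai and Wu [1, 2] introduced a greedy rule for the Kaczmarz method, which they later adapted to coordinate descent [3]. The rule gives each index a score and retains those whose scores reach a threshold lying between the mean and the maximum.

In 2020, Niu and Zheng [6] proposed a greedy block Kaczmarz method, and Li and Zhang [5] proposed the GBGS method, which updates all retained coordinates together. The main theorem of the latter paper [5, Theorem 3.3] bounds the convergence factor of this method. Its proof replaces each retained score by the threshold, bounds the maximum score from below, and inserts that bound into the formula for the threshold. This is done separately for the first step and the later ones.

Later, Wu, Cui and Zuo [10, Theorem 3.2] obtained a factor of the same form for a line search variant. Su, Han, Zeng and Xie [9] improved the factor of the single-row method by raising its threshold. Both papers replace the two cases by one calculation that discards the zero scores, but both still estimate the threshold through the maximum score.

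In this paper, we compare the mean score of the selected block directly with the mean score outside the previous block. No lower estimate for the maximum or the threshold is then needed beyond positivity, and neither are the singular values of a pseudoinverse. What remains is a chain of three inequalities, which proves a stronger theorem for the unchanged algorithm.

The comparison of means is an elementary fact. With equal weights it is the contraction property of top-$k$ sparsification [8]; see [7, Lemma 3] for vectors with restricted support. The orthogonality of the block step, and its use at the following step, come from [1, 3, 5]. Our contribution is to use the weighted comparison in place of the threshold estimate, which we have not seen done for this method.

Section 2 fixes the notation, and Section 3 proves the main theorem. Section 4 treats the pseudoinverse-free method of [5], and Section 5 gives an example.

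## 2. Notation and preliminaries

Throughout, $A\in\mathbb R^{m\times n}$ has full column rank and $b\in\mathbb R^m$. We write $A_{(j)}$ for the $j$th column of $A$, and $A_{\mathcal S}$ and $I_{\mathcal S}$ for the column submatrices of $A$ and of the identity indexed by $\mathcal S$. The extreme singular values are $\sigma_{\min}$ and $\sigma_{\max}$, the Frobenius norm is $\|\cdot\|_F$, and $\|x\|_{A^TA}=\|Ax\|_2$. For nonempty $\mathcal S$, the pseudoinverse of $A_{\mathcal S}$ is $A_{\mathcal S}^\dagger=(A_{\mathcal S}^TA_{\mathcal S})^{-1}A_{\mathcal S}^T$.

Let $x_\star=A^\dagger b$ be the least squares solution. For an iterate $x_k$, put
$$
r_k=b-Ax_k,\qquad u_k=A(x_\star-x_k).
$$
Then $\|u_k\|_2=\|x_k-x_\star\|_{A^TA}$, and the normal equation $A^TAx_\star=A^Tb$ gives $A^Tr_k=A^Tu_k$.

The *score* of the index $j$ at step $k$ is
$$
q_k^{(j)}=\frac{|A_{(j)}^Tr_k|^2}{\|A_{(j)}\|_2^2}.
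$$
With the weights $\|A_{(j)}\|_2^2$, the *mean score* of a nonempty set $\mathcal S$ is
$$
\frac{\sum_{j\in\mathcal S}\|A_{(j)}\|_2^2\,q_k^{(j)}}{\sum_{j\in\mathcal S}\|A_{(j)}\|_2^2}
=\frac{\|A_{\mathcal S}^Tu_k\|_2^2}{\|A_{\mathcal S}\|_F^2}. \tag{2.1}
$$

We include the proof of one standard inequality.

**Lemma 2.1.** *If $u=Az$, then $\|A^Tu\|_2\ge\sigma_{\min}(A)\|u\|_2$.*

*Proof.* We have $\|u\|_2^2=z^TA^Tu\le\|z\|_2\|A^Tu\|_2$ and $\|z\|_2\le\|u\|_2/\sigma_{\min}(A)$. ∎

## 3. Greedy block Gauss-Seidel method

We recall the method of [5]. Our threshold $t_k$ is the quantity $\varepsilon_k\|A^Tr_k\|_2^2$ of that paper.

**Algorithm 3.1 (the GBGS method).** Given $\theta\in[0,1]$ and $x_0\in\mathbb R^n$, repeat the following for $k=0,1,\dots$ as long as $A^Tr_k\neq0$.

1. Compute
$$
t_k=\theta\max_{1\le j\le n}q_k^{(j)}+(1-\theta)\frac{\|A^Tr_k\|_2^2}{\|A\|_F^2}.
$$
2. Select $\mathcal J_k=\{j: q_k^{(j)}\ge t_k\}$.
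3. Set $x_{k+1}=x_k+I_{\mathcal J_k}A_{\mathcal J_k}^\dagger r_k$.

**Remark 3.1.** The threshold lies between the mean of all scores, which is positive, and their maximum. Hence $t_k>0$ and $\mathcal J_k\ne\emptyset$. The method stops only when $x_k=x_\star$, and all statements below concern the steps actually performed.

We now state the main theorem. The estimates (3.2)–(3.4) are those of [5, Theorem 3.3], and (3.1) is the stronger estimate from which they follow.

**Theorem 3.2.** *Put $\gamma_0=\|A\|_F^2$, and $\gamma_k=\|A\|_F^2-\|A_{\mathcal J_{k-1}}\|_F^2$ for $k\ge1$. For every $\theta\in[0,1]$ and every $x_0$, the iterates of Algorithm 3.1 converge linearly to $x_\star$, and for $k\ge0$,*
$$
\|x_{k+1}-x_\star\|_{A^TA}^2\le\left(1-\frac{\|A_{\mathcal J_k}\|_F^2}{\sigma_{\max}^2(A_{\mathcal J_k})}\,\frac{\sigma_{\min}^2(A)}{\gamma_k}\right)\|x_k-x_\star\|_{A^TA}^2. \tag{3.1}
$$
*In particular,*
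$$
\|x_1-x_\star\|_{A^TA}^2\le\rho_0\|x_0-x_\star\|_{A^TA}^2,\qquad
\rho_0=1-\frac{\|A_{\mathcal J_0}\|_F^2}{\sigma_{\max}^2(A_{\mathcal J_0})}\frac{\sigma_{\min}^2(A)}{\|A\|_F^2}, \tag{3.2}
$$
*and for $k\ge1$,*
$$
\|x_{k+1}-x_\star\|_{A^TA}^2\le\left(1-\frac{\|A_{\mathcal J_k}\|_F^2}{\sigma_{\max}^2(A_{\mathcal J_k})}\Big(\theta\frac{\|A\|_F^2}{\gamma_k}+1-\theta\Big)\frac{\sigma_{\min}^2(A)}{\|A\|_F^2}\right)\|x_k-x_\star\|_{A^TA}^2. \tag{3.3}
$$
*Moreover, with $\alpha=\max_k\sigma_{\max}^2(A_{\mathcal J_k})$, $\beta=\min_k\|A_{\mathcal J_k}\|_F^2$ and $\gamma=\max_{k\ge1}\gamma_k$, for $k\ge1$,*
$$
\|x_k-x_\star\|_{A^TA}^2\le\left(1-\frac\beta\alpha\Big(\theta\frac{\|A\|_F^2}{\gamma}+1-\theta\Big)\frac{\sigma_{\min}^2(A)}{\|A\|_F^2}\right)^{k-1}\rho_0\,\|x_0-x_\star\|_{A^TA}^2. \tag{3.4}
$$

*Proof.* Write $\mathcal J=\mathcal J_k$. The step $d=u_k-u_{k+1}=A_{\mathcal J}A_{\mathcal J}^\dagger r_k$ lies in the range of $A_{\mathcal J}$ and satisfies $A_{\mathcal J}^Td=A_{\mathcal J}^Tr_k=A_{\mathcal J}^Tu_k$. Hence
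$$
A_{\mathcal J}^Tu_{k+1}=0,\qquad\text{and so}\qquad\|u_{k+1}\|_2^2=\|u_k\|_2^2-\|d\|_2^2. \tag{3.5}
$$

Let $\mathcal S$ be the complement of $\mathcal J_{k-1}$, with $\mathcal J_{-1}=\emptyset$, so that $\|A_{\mathcal S}\|_F^2=\gamma_k$. By (3.5) at the previous step, all scores outside $\mathcal S$ vanish. Thus $\|A_{\mathcal S}^Tu_k\|_2=\|A^Tu_k\|_2$, and $\mathcal J\subseteq\mathcal S$ because $t_k>0$.

Every score in $\mathcal S\setminus\mathcal J$ is smaller than every score in $\mathcal J$. Therefore *the mean score of $\mathcal J$ is at least the mean score of $\mathcal S$*. By (2.1), this is the middle inequality in
$$
\frac{\sigma_{\max}^2(A_{\mathcal J})\,\|d\|_2^2}{\|A_{\mathcal J}\|_F^2}
\;\ge\;\frac{\|A_{\mathcal J}^Tu_k\|_2^2}{\|A_{\mathcal J}\|_F^2}
\;\ge\;\frac{\|A^Tu_k\|_2^2}{\gamma_k}
\;\ge\;\frac{\sigma_{\min}^2(A)\,\|u_k\|_2^2}{\gamma_k}. \tag{3.6}
$$
The first inequality holds because $A_{\mathcal J}^Tu_k=A_{\mathcal J}^Td$, and the last is Lemma 2.1. Together, (3.5) and (3.6) prove (3.1).

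The other assertions follow at once. Since $\|A_{\mathcal J}\|_F\ge\sigma_{\max}(A_{\mathcal J})$ and $\gamma_k\le\|A\|_F^2$, the factor in (3.1) is at most $1-\sigma_{\min}^2(A)/\|A\|_F^2<1$, so the convergence is linear. The case $k=0$ is (3.2), and $1/\gamma_k\ge\theta/\gamma_k+(1-\theta)/\|A\|_F^2$ gives (3.3). Each factor in (3.3) is nonnegative, because $u_k\ne0$, and is at most the bracket in (3.4). Multiplying these factors gives (3.4). ∎

**Remark 3.3.** The decrease guaranteed by (3.1) equals that guaranteed by (3.3) multiplied by
$$
\frac{\|A\|_F^2}{\theta\|A\|_F^2+(1-\theta)\gamma_k}.
$$
This ratio exceeds $1$ whenever $\theta<1$ and $k\ge1$. Thus the parameter $\theta$ needs to enter the bound only through the blocks it selects.

**Remark 3.4.** The proof of (3.1) uses only the two facts in Remark 3.1, namely $t_k>0$ and $\mathcal J_k\neq\emptyset$. It therefore applies to any threshold with $0<t_k\le\max_jq_k^{(j)}$. One example is $t_k=\eta\max_jq_k^{(j)}$ with $0<\eta\le1$, the column analogue of the rule in [6]. Replacing the scores by this threshold would lose a factor $\eta$ in the guaranteed decrease, whereas (3.6) does not.

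## 4. Pseudoinverse-free greedy block Gauss-Seidel method

For completeness we also cover the second method of [5], which replaces step 3 of Algorithm 3.1 by
$$
x_{k+1}=x_k+\omega\sum_{j\in\mathcal J_k}\frac{A_{(j)}^Tr_k}{\|A_{(j)}\|_2^2}\,e_j, \tag{4.1}
$$
where $e_j$ is the $j$th unit vector. Let $\widetilde A$ be $A$ with its columns normalized to unit length.

In the next theorem, the first term of the maximum gives [5, Theorem 4.2], by essentially the argument of that paper. The second term comes from the comparison of means.

**Theorem 4.1.** *Suppose that $c_k=2\omega-\omega^2\sigma_{\max}^2(\widetilde A_{\mathcal J_k})>0$ at every step. Then the iterates (4.1) converge linearly to $x_\star$, and*
$$
\|x_{k+1}-x_\star\|_{A^TA}^2\le\left(1-c_k|\mathcal J_k|\max\Big\{\frac{\sigma_{\min}^2(A)}{\|A\|_F^2},\frac{\sigma_{\min}^2(\widetilde A)}{n}\Big\}\right)\|x_k-x_\star\|_{A^TA}^2 .
$$

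*Proof.* Put $v=\widetilde A_{\mathcal J_k}^Tu_k$. Then $u_{k+1}=u_k-\omega\widetilde A_{\mathcal J_k}v$, so
$$
\|u_{k+1}\|_2^2=\|u_k\|_2^2-2\omega\|v\|_2^2+\omega^2\|\widetilde A_{\mathcal J_k}v\|_2^2\le\|u_k\|_2^2-c_k\|v\|_2^2 .
$$
The number $\|v\|_2^2/|\mathcal J_k|$ is the unweighted mean of the selected scores. It is at least $t_k$, which is at least $\|A^Tu_k\|_2^2/\|A\|_F^2$. It is also at least the unweighted mean of all scores, which is $\|\widetilde A^Tu_k\|_2^2/n$.

Applying Lemma 2.1 to $A$ and to $\widetilde A$, which have the same range, gives the estimate. There are only finitely many index sets, so $\inf_kc_k>0$ and the convergence is linear. ∎

## 5. An example

The algorithms are unchanged, so we refer to [5] for numerical experiments. The following example shows why (3.6) compares means rather than individual scores.

Take $A=I_3$, $b=(11,10,9)^T$, $x_0=0$ and $\theta=\frac12$. The first step of Algorithm 3.1 has $t_0=665/6$ and $\mathcal J_0=\{1\}$. At the second step the scores are $0$, $100$ and $81$, so $t_1=481/6<81$ and $\mathcal J_1=\{2,3\}$. Hence $x_2=x_\star$.

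For this step, (3.1) gives the exact factor $0$, while (3.3) gives $1/6$. The selected score $81$ is smaller than $\|A^Tr_1\|_2^2/\gamma_1=181/2$. Thus the middle inequality of (3.6) holds for the block as a whole, although it fails for one of its members.

## References

[1] Z.-Z. Bai and W.-T. Wu, *On greedy randomized Kaczmarz method for solving large sparse linear systems*, SIAM J. Sci. Comput., 40 (2018), pp. A592–A606.

[2] Z.-Z. Bai and W.-T. Wu, *On relaxed greedy randomized Kaczmarz methods for solving large sparse linear systems*, Appl. Math. Lett., 83 (2018), pp. 21–26.

[3] Z.-Z. Bai and W.-T. Wu, *On greedy randomized coordinate descent methods for solving large linear least-squares problems*, Numer. Linear Algebra Appl., 26 (2019), e2237.

[4] D. Leventhal and A. S. Lewis, *Randomized methods for linear constraints: Convergence rates and conditioning*, Math. Oper. Res., 35 (2010), pp. 641–654.

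[5] H. Li and Y. Zhang, *Greedy block Gauss-Seidel methods for solving large linear least squares problem*, arXiv:2004.02476, 2020.

[6] Y.-Q. Niu and B. Zheng, *A greedy block Kaczmarz algorithm for solving large-scale linear systems*, Appl. Math. Lett., 104 (2020), 106294.

[7] P. Richtárik, E. Gasanov, and K. Burlachenko, *Error feedback shines when features are rare*, arXiv:2305.15264, 2023.

[8] S. U. Stich, J.-B. Cordonnier, and M. Jaggi, *Sparsified SGD with memory*, arXiv:1809.07599, 2018.

[9] Y. Su, D. Han, Y. Zeng, and J. Xie, *On the convergence analysis of the greedy randomized Kaczmarz method*, arXiv:2307.01988, 2023.

[10] N.-C. Wu, L.-X. Cui, and Q. Zuo, *On the relaxed greedy deterministic row and column iterative methods*, arXiv:2203.15186, 2022.
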